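\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Pj}{\bm{\Pi}}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\ev}{\bm{\epsilon}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathsf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ef}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
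\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Distribution-Free Performance Bounds\\ for Laplacian Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many input--output snapshots are needed to learn the Laplacian matrix of an unknown network with $M$ nodes. With fewer than $M-1$ snapshots the Fisher information matrix is singular. We show that the sign constraints, which do not enter the Cram\'er-Rao bound (CRB), reduce the number needed for a prescribed average accuracy to order $\log M$. Our main theorem bounds the gap between the training and prediction errors of all Laplacian matrices simultaneously by $O(\sqrt{\log M/N})$ times the size of the nodal outputs. It holds for $N$ independent snapshots from any distribution with finite second moments, and requires no sparsity, no conditioning, and no correct model. The proof uses an optimal transport partition to split the Laplacian constraints into $M$ single-node problems. We then analyze the constrained maximum likelihood estimator (CMLE), without a sparsity penalty, in the DC power flow model with unknown load statistics. We obtain three results: (i) over all networks, the CMLE has the minimax error rate in an explicit range of parameters; (ii) on every bounded-degree network with comparable line parameters and well-conditioned Gaussian loads, its Fisher-weighted error at a fixed signal-to-noise ratio is within a factor $O(\log^2M)$ of the oracle CRB once $N\geq C\log M$; and (iii) the injections of any network, at any operating points, are reproduced to relative error $\varepsilon$ by $O(M\log M/\varepsilon^2)$ of its lines, suitably reweighted.
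\end{abstract}

\begin{IEEEkeywords}
Laplacian matrix estimation, oracle Cram\'er-Rao bound, inequality constraints, sample complexity, topology identification
\end{IEEEkeywords}

\section{Introduction}
Laplacian matrices relate potentials to injections in electrical, hydraulic, and thermal networks, and they generate the diffusion filters of graph signal processing. In these applications the network is often unknown and has to be estimated from a short record of nodal measurements.

A central example is the estimation of the susceptance matrix of a power grid from voltage angles and power injections \cite{Yuan,HRP24}. The operator does not choose the voltages. They are produced by loads whose statistics are unknown, after passing through the inverse of the matrix being estimated. As a result, the regressors are very ill-conditioned. On a feeder that forms a path of $M$ buses, white loads give a voltage covariance with condition number of order $M^4$.

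Several measurement requirements have been established for this problem. Rin \emph{et al.} \cite{Rin} showed that the linear equations for an unknown admittance matrix have a unique solution only with $M-1$ operating points. Li \emph{et al.} \cite{Li} obtained smaller sample sizes for sparse graphs when the voltages have independent and identically distributed (i.i.d.) Gaussian entries. Rayas \emph{et al.} \cite{Rayas} recover a graph of degree $d$ from $O(d^2\log M)$ voltage snapshots, given the load covariance, an incoherence condition, and bounds on the inverse of the network matrix. Sign constraints are known to regularize least squares under conditions on the design \cite{SH,Mein}. In Gaussian Markov random fields, they give consistency from logarithmically many samples without sparsity \cite{Soloff,Pavez}. However, each of these guarantees restricts the law of the signals or the conditioning of the design.

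Performance bounds for Laplacian estimation were developed by Halihal, Routtenberg, and Poor \cite{HRP}. They derived Cram\'er-Rao bounds (CRBs) for complete graphs and oracle CRBs that use the true support, and they observed numerically that a sparsity-regularized constrained maximum likelihood estimator (CMLE) approaches the oracle bounds. As they explain, these bounds are local and leave out the inequality constraints on the off-diagonal entries. This raises two questions: how much information do the inequality constraints carry, and can they replace the oracle?

In this paper, we answer these questions. Our main result, Theorem~\ref{thm:uniform}, is a uniform bound of order $\sqrt{\log M/N}$ over the cone of all Laplacian matrices, valid for every snapshot distribution with finite second moments. A union bound over the edges gives a bound of this type that is proportional to the total \emph{line flow}. The line flow can exceed the total \emph{injection} by a factor of order $M$, since the same power crosses many lines. We show that only the injections matter. To the best of our knowledge, no logarithmic sample bound was previously available at this level of generality.

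From the point of view of estimation, we apply this result to the CMLE without any sparsity term. We derive its error for general graphs, together with a matching lower bound. For sparse graphs, we show that it attains the oracle CRB up to logarithmic factors, even when the complete-graph CRB does not exist. We also treat missing measurements and mismatched models.

The proof builds on three known ideas. The partition in Lemma~\ref{lem:cells} is that of semi-discrete optimal transport \cite{AHA}. Nonnegative stresses are tested against monotone vector fields in rigidity theory \cite{CDR} and, through transport maps, in the work of Serre \cite{Serre}. Finally, Gaussian widths are bounded through the volume of a polar cone in \cite{CRPW}. Applied to the row permutations of the design, that argument gives a Frobenius-norm version of Theorem~\ref{thm:max} for noise that is independent across nodes. The node-wise form proved here is what allows arbitrary dependence between the nodes.

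{\em Notations and Organization:}
We assume $M\geq3$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius and nuclear norms by $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$th row of $\mathbf Z$ is $[\mathbf Z]_i$, and $\|\mathbf Z\|_{2,1}=\sum_i\|[\mathbf Z]_i\|$. The pseudo-inverse is $(\cdot)^\dagger$, and $\Pj=\mathbf I-\one\one^T/M$. For a pair $e=\{i,j\}$, $\bv_e$ is the difference of the $i$th and $j$th standard basis vectors. The positive constants $c$ and $C$ may change between lines and are absolute unless stated otherwise.

In Section~\ref{sec:main}, we formulate the problem and prove the distribution-free bound. In Section~\ref{sec:cmle}, we analyze the CMLE for general and sparse graphs. Section~\ref{sec:disc} contains further consequences and a discussion, and Section~\ref{sec:conc} concludes the paper.

\section{A Distribution-Free Bound for Laplacian Matrix Estimation}
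\label{sec:main}
In this section, we develop the main bound. Subsection~\ref{sub:model} presents the setting. In Subsection~\ref{sub:cells} we decouple the Laplacian constraints, and in Subsection~\ref{sub:uniform} we pass from a fixed design to random snapshots.

\subsection{Problem Formulation}
\label{sub:model}
Following \cite{HRP}, a Laplacian matrix is symmetric (P.1), has zero row sums (P.2), and has nonpositive off-diagonal entries (P.3). Positive semi-definiteness (P.4) follows from these properties, and sparsity (P.5) is not assumed here. The parameter space is therefore the cone
\begin{equation}
\cL=\Big\{\sum\nolimits_e a_e\bv_e\bv_e^T:\ a_e\geq0\Big\},
\end{equation}
where $e$ ranges over all pairs of nodes.

A snapshot is a triple $(\tv,\yv,\Sm)$. Here $\tv\in\R^M$ is the input, $\yv\in\R^M$ is the output, and $\Sm$ is a diagonal zero-one matrix that marks the available outputs. We observe $N$ i.i.d.\ snapshots, and we collect the inputs and outputs as the columns of $\Th$ and $\mathbf Y$. In this section, the joint law of the triple is arbitrary, except that $\tv$ and $\yv$ have finite second moments.

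Let $\Ef_N$ denote the average over the observed snapshots. Let $\Ef$ denote the expectation over a new snapshot, with all data-dependent matrices held fixed. The \emph{size} of a vector $\vv$ that is a function of the snapshot is the seminorm
\begin{equation}
\cN(\vv)\triangleq\sum_{i=1}^M\Big[(\Ef v_i^2)^{1/2}+(\Ef_Nv_i^2)^{1/2}\Big].
\end{equation}
In a power system, $\cN(\A\tv)$ adds up the root-mean-square (RMS) injections predicted by $\A$.

We use two classical inequalities. First, let $\xiv$ be a standard Gaussian vector or a vector of independent uniform signs. Then every nonempty closed convex set $K$ satisfies \cite{Tal,Maurey}
\begin{equation}
\label{eq:conc}
\Pr(\xiv\in K)\;\E\exp\big(\dist^2(\xiv,K)/16\big)\leq1 .
\end{equation}
Second, let $\epsilon_n$ be independent uniform signs and let $\phi_n$ be $1$-Lipschitz. For bounded functions $x_n(t)$ and a function $H(t)$ that is bounded above, the contraction principle with an offset \cite{MZ} states that
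\begin{equation}
\label{eq:contr}
\E\sup_t\Big[\sum_n\epsilon_n\phi_n(x_n(t))+H(t)\Big]\leq\E\sup_t\Big[\sum_n\epsilon_nx_n(t)+H(t)\Big].
\end{equation}

\subsection{Node-Wise Decoupling of the Laplacian Constraints}
\label{sub:cells}
A single row of $\A\Th$ may range over all of $\R^N$ as $\A$ ranges over $\cL$, so the rows cannot be analyzed separately. The following lemma replaces their coupling by one additive constraint.

\begin{lemma}[Decoupling]
\label{lem:cells}
Let $\Th\in\R^{M\times N}$, and let $\nu$ be a probability measure on $\R^N$ with a finite first moment. There are closed convex sets $K_1,\dots,K_M$ with $\nu(K_i)\geq1/M$ whose support functions, $h_i(\zv)=\sup_{\uv\in K_i}\langle\uv,\zv\rangle$, satisfy
\begin{equation}
\label{eq:budget}
\sum_{i=1}^Mh_i([\A\Th]_i)\leq0\qquad\text{for all }\A\in\cL .
\end{equation}
Every term of this sum is finite.
\end{lemma}
\begin{proof}
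Let $\xv_i=[\Th]_i$, and define on $\R^M$ the function
\[
F(\bm\psi)=\int\max_j\big(\psi_j-\langle\uv,\xv_j\rangle\big)\,d\nu(\uv)-\frac1M\sum_j\psi_j .
\]
It is continuous and invariant under adding a multiple of $\one$. It is also bounded below by $\max_j\psi_j-\frac1M\sum_j\psi_j$ minus a constant. Hence, it has a minimizer $\bm\psi$. Set
\[
K_i=\{\uv:\ \langle\uv,\xv_i-\xv_j\rangle\leq\psi_i-\psi_j\ \text{ for all }j\},
\]
which is the set on which the index $i$ attains the maximum. By dominated convergence, the right derivative of $F$ in $\psi_i$ is $\nu(K_i)-1/M$, and it is nonnegative at a minimizer.

If $\A$ has weights $a_{ij}\geq0$, then $[\A\Th]_i=\sum_ja_{ij}(\xv_i-\xv_j)$. Therefore,
\[
h_i([\A\Th]_i)\leq\sum_ja_{ij}(\psi_i-\psi_j).
\]
The right-hand sides sum to zero over $i$, by symmetry.
\end{proof}

By comparing a vector $\xiv$ with its nearest point in $K_i$, we obtain
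\begin{equation}
\label{eq:near}
\langle\xiv,\zv\rangle\leq h_i(\zv)+\dist(\xiv,K_i)\,\|\zv\| .
\end{equation}
The distance in \eqref{eq:near} is small because $K_i$ has measure at least $1/M$. This leads to the following theorem.

\begin{theorem}[Maximal Inequality for an Arbitrary Design]
\label{thm:max}
Let $\Th\in\R^{M\times N}$ be deterministic, and let $\xiv_1,\dots,\xiv_M$ be standard Gaussian vectors in $\R^N$ with any joint distribution. There is a random variable $D\geq0$ with $\E\exp(D^2/16)\leq2M^2$ such that
\begin{equation}
\label{eq:max}
\sum_{i=1}^M\big|\langle\xiv_i,[\A\Th]_i\rangle\big|\leq D\,\|\A\Th\|_{2,1}\qquad\text{for all }\A\in\cL .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cells} to the Gaussian measure, and let $D$ be the largest of the $2M$ numbers $\dist(\pm\xiv_i,K_i)$. The moment bound follows from \eqref{eq:conc}. For each $i$, apply \eqref{eq:near} to $\pm\xiv_i$, with the sign that gives the absolute value. Summing over $i$ and using \eqref{eq:budget} yields \eqref{eq:max}.
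\end{proof}

Thus $D$ is of order at most $\sqrt{\log M}$. For $\Th=\mathbf I$, this order is already attained by Laplacians with a single edge.

\subsection{Uniform Bound for Random Snapshots}
\label{sub:uniform}
The following theorem is our main result. It is stated for differences of Laplacian matrices, which are needed for sparse graphs. The choice $\A'=\mathbf0$ compares the training and prediction errors of $\A$.

\begin{theorem}[Distribution-Free Uniform Bound]
\label{thm:uniform}
There is an absolute constant $C_0\geq8$ with the following property. Let $\delta\in(0,1)$ and
\begin{equation}
\label{eq:lambda}
\lambda\triangleq C_0\sqrt{\frac{\log(M/\delta)}{N}} .
\end{equation}
For every snapshot distribution with finite second moments, with probability at least $1-\delta$, the residuals $\mathbf r=\Sm\big((\A-\A')\tv-\yv\big)$ satisfy
\begin{equation}
\label{eq:uniform}
\sum_{i=1}^M\Big|\,\Ef|r_i|-\Ef_N|r_i|\,\Big|\leq\lambda\big(\cN(\A\tv)+\cN(\A'\tv)+\cN(\yv)\big)
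\end{equation}
simultaneously for all $\A,\A'\in\cL$.
\end{theorem}
\begin{proof}
\emph{Step 1: Fixed snapshots.} Fix $N$ snapshots. Consider all $\A,\A'\in\cL$, $t\geq0$, and $\bm\omega\in\{\pm1\}^M$ such that
$\|\A\Th\|_{2,1}+\|\A'\Th\|_{2,1}+t\|\mathbf Y\|_{2,1}\leq1$.
Denote the $i$th rows of $\A\Th$, $\A'\Th$, and $t\mathbf Y$ by $\zv_i$, $\zv_i'$, and $\vv_i$, and define
\[
f_n=\sum_i\omega_iS_{ii}[n]\,|z_{in}-z'_{in}-v_{in}|,\qquad W(\ev)=\sup\sum_n\epsilon_nf_n ,
\]
where the supremum is over all these choices. We bound $W$ for a vector $\ev$ of uniform signs.

Apply Lemma~\ref{lem:cells} to the law of $\ev$, and let $a=8\sqrt{\log M}$. For each node, define
\[
W_i(\ev)=\sup\Big[\sum_n\epsilon_nS_{ii}[n]\,|z_n-z'_n-v_n|-h_i(\zv)-h_i(\zv')-am\Big].
\]
Here $m=\|\zv\|+\|\zv'\|+\|\vv\|$, and the supremum is over the triples for which $m\leq1$, $h_i(\zv)$ and $h_i(\zv')$ are finite, and $\vv$ is a nonnegative multiple of $[\mathbf Y]_i$. The zero triple shows that $W_i\geq0$. By \eqref{eq:budget} and the normalization, the quantity
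\[
a-\sum_i\Big[h_i(\zv_i)+h_i(\zv_i')+a\big(\|\zv_i\|+\|\zv_i'\|+\|\vv_i\|\big)\Big]
\]
is nonnegative. Adding it to $\sum_n\epsilon_nf_n$ and maximizing each row separately gives
\begin{equation}
\label{eq:split}
W(\ev)\leq a+\sum_i\big[W_i(\ev)+W_i(-\ev)\big].
\end{equation}

Let $D_i$ be the largest of $\dist(\ev,K_i)$, $\dist(-\ev,K_i)$, and $|\langle\ev,[\mathbf Y]_i\rangle|/\|[\mathbf Y]_i\|$, where $0/0=0$. The offset in $W_i$ is at most $\dist(\mathbf0,K_i)$, so \eqref{eq:contr} applies. Together with \eqref{eq:near}, it gives
\[
\E W_i\leq\E\sup\big[\langle\ev,\zv-\zv'-\vv\rangle-h_i(\zv)-h_i(\zv')-am\big]\leq\E(D_i-a)_+ .
\]
By \eqref{eq:conc} and Hoeffding's inequality, $\Pr(D_i>u)\leq3M\exp(-u^2/16)$. Integrating from $u=a$ gives $\E(D_i-a)_+\leq3M^{-3}\leq1/M$. Hence, \eqref{eq:split} implies $\E W\leq a+2$.

Each vector $(f_n)_n$ has norm at most one. Thus, $W$ is a nonnegative, convex, $1$-Lipschitz function on $\R^N$. The convex set $\{W\leq2a+4\}$ has probability at least $1/2$, and \eqref{eq:conc} yields
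\begin{equation}
\label{eq:tail}
\Pr(W>2a+4+u)\leq2\exp(-u^2/16).
\end{equation}

\emph{Step 2: Symmetrization.} We use the double-sample argument of \cite{VC}. Suppose that \eqref{eq:uniform} fails for some $\A,\A'$. By continuity, their weights may be taken rational, so the events below are measurable. Write the right-hand side of \eqref{eq:uniform} as $\lambda(\beta+\beta_N)$, where $\beta$ collects the terms with $\Ef$ and $\beta_N$ those with $\Ef_N$. For suitable signs, $f=\sum_i\omega_i|r_i|$ satisfies $\Ef f-\Ef_Nf>\lambda(\beta+\beta_N)$. Moreover, $\Ef f^2\leq\beta^2$ by Minkowski's inequality.

Draw an independent second sample, with averages $\Ef'_N$ and empirical size $\beta'_N$. The conditional mean of $\beta'_N$ is at most $\beta$. By Chebyshev's and Markov's inequalities, with conditional probability at least $1/2$,
\[
\Ef'_Nf\geq\Ef f-2\beta/\sqrt N\qquad\text{and}\qquad\beta_N'\leq4\beta .
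\]
Since $\lambda\geq4/\sqrt N$, we then have $\Ef'_Nf-\Ef_Nf>\lambda(\beta_N+\beta_N')/8$.

Let $B$ be the value of $\|\A\Th\|_{2,1}+\|\A'\Th\|_{2,1}+\|\mathbf Y\|_{2,1}$ on the pooled $2N$ snapshots. Then $B\leq\sqrt N(\beta_N+\beta'_N)$. The failure probability is therefore at most twice the probability that some $\A,\A',\bm\omega$ satisfy
\begin{equation}
\label{eq:ghost}
\sum_n(f'_n-f_n)>\frac{\lambda\sqrt N}{8}\,B ,
\end{equation}
where $f_n$ and $f_n'$ are the values of $f$ on the two samples.

Exchanging the $n$th snapshots of the two samples changes neither their joint law nor $B$. We may thus insert independent uniform signs $\epsilon_n$ in the sum in \eqref{eq:ghost}. Given the snapshots, the signed sum is at most $(W'(\ev)+W(-\ev))B$, where $W$ and $W'$ are the suprema of Step~1 for the two samples. To see this, use $(\A/B,\A'/B,t=1/B)$ in Step~1; if $B=0$, the sum is zero. By \eqref{eq:tail}, each of $W$ and $W'$ exceeds $\lambda\sqrt N/16$ with probability at most $\delta/4$ when $C_0$ is large enough. This completes the proof.
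\end{proof}

\section{Performance of the CMLE}
\label{sec:cmle}
In this section, we apply Theorems~\ref{thm:max} and~\ref{thm:uniform} to topology estimation in power systems. Subsection~\ref{sub:dc} describes the model. Subsections~\ref{sub:general} and~\ref{sub:sparse} treat general and sparse graphs, respectively, and Subsection~\ref{sub:lower} gives a lower bound.

\subsection{The DC Model}
\label{sub:dc}
As in \cite[Sec.~IV-A]{HRP}, the voltage angles are known and the injections, $\pv[n]=\Lm\tv[n]$, are measured in noise:
\begin{equation}
\label{eq:dc}
\yv[n]=\Lm\tv[n]+\bm\eta[n],\qquad n=0,\dots,N-1 .
\end{equation}
The noise vectors are i.i.d.\ $\mathcal N(\mathbf0,\sigma^2\mathbf I)$ and independent of the voltages. A CMLE is any solution of the nonnegative least squares problem
\begin{equation}
\label{eq:cmle}
\hat\Lm\in\arg\min_{\A\in\cL}\|\mathbf Y-\A\Th\|_F^2 .
\end{equation}
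It has no tuning parameter. Let $w_e$ and $\hat w_e$ be the weights of $\Lm$ and $\hat\Lm$, and let $\De=\hat\Lm-\Lm$.

The Fisher information matrix (FIM), $\mathbf J$, of the weights given $\Th$ satisfies
\begin{equation}
\label{eq:fim}
(\hat{\mathbf w}-\mathbf w)^T\mathbf J(\hat{\mathbf w}-\mathbf w)=\|\De\Th\|_F^2/\sigma^2 .
\end{equation}
For unbiased estimators, the complete-graph CRB of \cite{HRP} bounds the mean of \eqref{eq:fim} from below by $M(M-1)/2$. For unbiased estimators confined to the true support, which has $s$ edges, the oracle CRB $\mathbf B_1$ of \cite{HRP} gives the lower bound $s$.

If $N<M-1$, some $\uv\neq\mathbf0$ is orthogonal to $\one$ and to all the voltage snapshots. Then $\mathbf J$ is singular, and for every $t>0$ the matrix $\Lm+t\uv\uv^T$ satisfies P.1, P.2, and P.4 and fits the data as well as $\Lm$. The results below therefore depend on P.3.

We assume that the voltage snapshots are i.i.d., and that for some $\kappa\geq1$,
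\begin{equation}
\label{eq:kappa}
\big(\Ef(\mathbf a^T\tv)^2\big)^{1/2}\leq\kappa\,\Ef|\mathbf a^T\tv|\qquad\text{for all }\mathbf a\perp\one .
\end{equation}
This condition is preserved by linear maps, so it places no restriction on the covariance or on the network. For a connected network, it holds as soon as the loads satisfy it. By H\"older's inequality, it holds with $\kappa=\sqrt3$ for Gaussian loads with any mean and covariance. It also holds, with a bounded $\kappa$, for affine mixtures of independent sources with bounded kurtosis.

We define the prediction error and the in-sample error by
\begin{equation}
\cE\triangleq\frac1M\sum_i\big(\Ef[\De\tv]_i^2\big)^{1/2},\qquad
\hat\cE\triangleq\frac{\|\De\Th\|_F}{\sqrt{MN}} .
\end{equation}
In addition, let $\hat\cE_i=(\Ef_N[\De\tv]_i^2)^{1/2}$, $g_i=\big|\Ef|[\De\tv]_i|-\Ef_N|[\De\tv]_i|\big|$, and $g=\frac1M\sum_ig_i$. Condition \eqref{eq:kappa} implies
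\begin{equation}
\label{eq:row}
\big(\Ef[\De\tv]_i^2\big)^{1/2}\leq\kappa(\hat\cE_i+g_i).
\end{equation}

\begin{lemma}[Error Inequalities]
\label{lem:error}
Assume \eqref{eq:kappa} and $\kappa\lambda\leq1/2$. With probability at least $1-2\delta$, the following holds for every CMLE and every $\Q\in\cL$ such that $\De+\Q\in\cL$. With $q=\cN(\Q\tv)/M$,
\begin{equation}
\label{eq:three}
\hat\cE^2\leq\sigma\lambda(\hat\cE+2q),\qquad
\cE\leq3\kappa\hat\cE+4\kappa\lambda q,\qquad
g\leq4\lambda(\kappa\hat\cE+q).
\end{equation}
\end{lemma}
\begin{proof}
Write the noise matrix as $\sigma\bm\Xi$. Since $\hat\Lm\Th$ is the projection of $\mathbf Y$ on a closed convex cone that contains $\Lm\Th$,
\begin{equation}
\label{eq:proj}
\|\De\Th\|_F^2\leq\sigma\langle\bm\Xi,\De\Th\rangle .
\end{equation}
Apply Theorem~\ref{thm:max}, conditionally on $\Th$, to the rows of $\bm\Xi$. With probability at least $1-\delta$, we have $D\leq\lambda\sqrt N$. Using \eqref{eq:max} for both $\De+\Q$ and $\Q$, we obtain
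\[
MN\hat\cE^2\leq\sigma D\big(\|\De\Th\|_{2,1}+2\|\Q\Th\|_{2,1}\big)\leq\sigma\lambda MN(\hat\cE+2q).
\]
Next, apply Theorem~\ref{thm:uniform} to the snapshots $(\tv,\mathbf0,\mathbf I)$, with $\A=\De+\Q$ and $\A'=\Q$. It gives $g\leq\lambda(\cE+\hat\cE+2q)$, while \eqref{eq:row} gives $\cE\leq\kappa(\hat\cE+g)$. Since $\kappa\lambda\leq1/2$, these two inequalities imply the remaining claims.
\end{proof}

\subsection{CMLE for General Graphs}
\label{sub:general}
The following theorem applies to every Laplacian matrix, whatever its support and weights. Let $\rho^2=\max\{\Ef\|\pv\|^2,\Ef_N\|\pv\|^2\}/M$ be the injection power per bus.

\begin{theorem}[CMLE for General Graphs]
\label{thm:general}
Let $\Lm\in\cL$, assume \eqref{eq:kappa}, and let $N\geq4C_0^2\kappa^2\log(M/\delta)$. With probability at least $1-2\delta$, every CMLE satisfies
\begin{equation}
\label{eq:general}
\cE\leq\kappa\big(6\sqrt{\sigma\rho\lambda}+3\sigma\lambda+8\rho\lambda\big).
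\end{equation}
If, in addition, $\Ef\,\pv\pv^T\succeq\tau^2\Pj$ for some $\tau>0$, then
\begin{equation}
\label{eq:nuclear}
\frac1M\big\|\Lm^{\dagger/2}(\hat\Lm-\Lm)\Lm^{\dagger/2}\big\|_*\leq\frac{\cE}{\tau}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\Q=\Lm$ in Lemma~\ref{lem:error}, so that $q\leq2\rho$. The first inequality in \eqref{eq:three} gives $\hat\cE\leq\sigma\lambda+2\sqrt{\sigma\rho\lambda}$, and the second then gives \eqref{eq:general}.

Under the additional assumption, $\Lm$ has rank $M-1$, and so $\De\tv=\De\Lm^\dagger\pv$. The rows of $\De\Lm^\dagger$ are orthogonal to $\one$. Hence,
\begin{equation}
\label{eq:excite}
\tau\|[\De\Lm^\dagger]_i\|\leq\big(\Ef[\De\tv]_i^2\big)^{1/2}.
\end{equation}
The symmetric matrix in \eqref{eq:nuclear} has the same eigenvalues as $\De\Lm^\dagger$. By Weyl's inequality, the sum of their moduli is at most $\|\De\Lm^\dagger\|_*\leq\|\De\Lm^\dagger\|_{2,1}\leq M\cE/\tau$.
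\end{proof}

The left-hand side of \eqref{eq:nuclear} is the average distance from one of the generalized eigenvalues of $(\hat\Lm,\Lm)$. It is a relative error, and it gives weak and strong parts of the network the same importance. In the noiseless case, Theorem~\ref{thm:general} shows that \emph{every} Laplacian matrix that agrees with the data has relative error $O(\kappa(\rho/\tau)\sqrt{\log M/N})$.

\subsection{CMLE for Sparse Graphs}
\label{sub:sparse}
We now show that the same estimator adapts to sparsity. Let $w_{\min}$ be the smallest nonzero weight of $\Lm$, and let $\chi=\|\Lm\|/w_{\min}$. A graph of maximum degree $d$ has $d\leq\chi\leq2d\,w_{\max}/w_{\min}$. The quantity $\chi$ does not involve the spectral gap, so it is bounded for long feeders and planar grids with bounded degrees and comparable lines.

\begin{theorem}[Attainment of the Oracle CRB up to Logarithmic Factors]
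\label{thm:sparse}
Let $\Lm$ be the Laplacian of a connected graph with $s$ edges, and let $\sigma>0$. Suppose that the loads are zero-mean Gaussian, with an unknown covariance $\mathbf C_p$ that satisfies $\tau^2\Pj\preceq\mathbf C_p\preceq\tau_1^2\Pj$. Let $N\geq12C_0^2\log(M/\delta)$. With probability at least $1-3\delta$, every CMLE satisfies
\begin{align}
(\hat{\mathbf w}-\mathbf w)^T\mathbf J(\hat{\mathbf w}-\mathbf w)&\leq C\Big(1+\frac\tau\sigma\Big)\,s\,\log M\,\log(M/\delta),\label{eq:oracle}\\
\sum_e\min\Big\{1,\frac{(\hat w_e-w_e)^2}{w_{\min}^2}\Big\}&\leq C\Big(1+\frac{\sigma^2}{\tau^2}\Big)\frac{s\log M\,\log(M/\delta)}{N}.\label{eq:entries}
\end{align}
The sum is over all pairs of nodes, and $C$ depends only on $\chi$ and $\tau_1/\tau$.
\end{theorem}
\begin{proof}
Rescale the signals so that $\tau=1$, and take $\kappa=\sqrt3$. In this proof, $C$ may depend on $\chi$ and $\tau_1$. Denote the left-hand side of \eqref{eq:entries} by $MR^2$. We construct a matrix $\Q$ for Lemma~\ref{lem:error} whose size is controlled by $R$.

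\emph{Step 1: Kron reductions.} For a nonempty node set $T$ with complement $U$, let
\[
\Lm_T=\Lm_{TT}-\Lm_{TU}\Lm_{UU}^{-1}\Lm_{UT},\qquad
\Hm_T=\begin{bmatrix}\mathbf I\\-\Lm_{UU}^{-1}\Lm_{UT}\end{bmatrix}.
\]
Since $\Lm_{UU}^{-1}$ has nonnegative entries, $\Lm_T$ is a Laplacian matrix whose weight on each pair $e\subseteq T$ is at least $w_e$, and the rows of $\Hm_T$ are probability vectors (see, e.g., \cite{DB}). Moreover, $\Lm_T\tv_T=\Hm_T^T\pv$. We regard $\Lm_T$ as an element of $\cL$ by padding it with zeros.

Because $\|\Hm_T\|_F^2\leq M$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\in T}\big(\Ef[\Hm_T^T\pv]_i^2\big)^{1/2}\leq\tau_1\sqrt{M|T|}.
\]
For the empirical part, write $\Lm\Th=\mathbf C_p^{1/2}\bm\Gamma$, where $\bm\Gamma$ is standard Gaussian. Then
\[
\|\Hm_T^T\Lm\Th\|_{2,1}=\sup_{\mathbf V}\langle\Hm_T\mathbf V,\mathbf C_p^{1/2}\bm\Gamma\rangle,
\]
where $\mathbf V$ has rows of norm at most one. The rows of $\Hm_T\mathbf V$ also have norm at most one. This function of $\bm\Gamma$ is therefore $\tau_1\sqrt M$-Lipschitz, and its mean is at most $\tau_1\sqrt{NM|T|}$. By Gaussian concentration, it exceeds $2\tau_1\sqrt{NM|T|}$ with probability at most $\exp(-N|T|/2)\leq(\delta/(2M))^{|T|}$. A union bound shows that, with probability at least $1-\delta$,
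\begin{equation}
\label{eq:kron}
\cN(\Lm_T\tv)\leq3\tau_1\sqrt{M|T|}\qquad\text{for all }T .
\end{equation}

\emph{Step 2: Construction of $\Q$.} For each true edge, let $\gamma_e=(w_e-\hat w_e)_+/w_e\in[0,1]$, so that $\sum_e\gamma_e^2\leq MR^2$. Let $T(t)$ be the set of endpoints of the edges with $\gamma_e>t$, and set
\[
\Q=\int_0^1\Lm_{T(t)}\,dt,
\]
with $\Lm_\emptyset=\mathbf0$. The weight of $\Q$ on a true edge is at least $\gamma_ew_e$. Hence, $\De+\Q\in\cL$. If $\gamma_{(1)}\geq\gamma_{(2)}\geq\cdots$ are the sorted values, then
\[
\int_0^1\sqrt{|T(t)|}\,dt\leq\sqrt2\sum_{k=1}^s\gamma_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\leq R\sqrt{2M(1+\log s)} .
\]
Together with \eqref{eq:kron}, this gives $\lambda q\leq C\mu R$, where $\mu=\lambda\sqrt{\log M}$.

\emph{Step 3: Closing the inequalities.} Let $x_i=\|[\De]_i\|/w_{\min}$. Since $\De=\De\Lm^\dagger\Lm$, \eqref{eq:row} and \eqref{eq:excite} give $x_i\leq\chi\kappa(\hat\cE_i+g_i)$. The row $[\De]_i$ sums to zero, and it can be positive only on the diagonal and on the true edges. Its $\ell_1$ norm is thus at most $2\sqrt{\chi+1}\,\|[\De]_i\|$. Consequently, the pairs that contain $i$ contribute at most
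\[
C\min\{x_i^2,x_i\}\leq C(\hat\cE_i^2+g_i)
\]
to $MR^2$. Summing over $i$ and using the third inequality in \eqref{eq:three}, we obtain
\[
R^2\leq C(\hat\cE^2+g)\leq C(\hat\cE^2+\mu\hat\cE+\mu R),
\]
and so $R\leq C(\hat\cE+\mu)$. The first inequality in \eqref{eq:three} now gives $\hat\cE^2\leq C\sigma\mu(\hat\cE+\mu)$. It follows that
\[
\hat\cE^2\leq C(\sigma^2+\sigma)\mu^2,\qquad R^2\leq C(1+\sigma^2)\mu^2 .
\]
Substituting in \eqref{eq:fim} and using $M\leq2s$ completes the proof.
\end{proof}

At a fixed signal-to-noise ratio (SNR), \eqref{eq:oracle} exceeds the oracle value $s$ only by logarithmic factors, whereas the complete-graph CRB is of order $M^2$ when it exists. By \eqref{eq:entries}, thresholding the CMLE at $w_{\min}/2$ misclassifies $O(s\log^2M/N)$ of all the node pairs. A nonzero mean load can be removed by taking differences of disjoint pairs of snapshots.

\subsection{Lower Bound for All Estimators}
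\label{sub:lower}
The CRB does not constrain biased estimators. We therefore use Fano's method to show that the leading term in Theorem~\ref{thm:general} cannot be improved.

\begin{theorem}[Minimax Lower Bound]
\label{thm:lower}
Consider \eqref{eq:dc} with $\tv[n]\sim\mathcal N(\mathbf0,\Pj)$. Let $M$ exceed an absolute constant, and let $\log M\leq N/\sigma^2\leq M$. For every estimator that satisfies P.1 and P.2, there is an $\Lm\in\cL$ with $\Pj\preceq\Lm\preceq3\Pj$ such that, with probability at least $1/2$, both $\cE$ and the left-hand side of \eqref{eq:nuclear} are at least
\[
c\,\big(\sigma^2\log M/N\big)^{1/4}.
\]
\end{theorem}
\begin{proof}
Let $d=\lceil C_1\sqrt{N/(\sigma^2\log M)}\,\rceil$ for a large constant $C_1$, and let $k=\lfloor M/(2d)\rfloor$. For large $M$, we have $k\geq\max\{d,\sqrt M/2\}$ and $dk\geq M/4$. Take $d$ left blocks and $d$ right blocks of $k$ nodes each, and join every left block to every right block by a perfect matching. The result is a $d$-regular graph on $2dk$ of the nodes, with $m=d^2k$ edges. Denote its adjacency matrix by $\mathbf G$, and let $\Lm$ be $\Pj$ plus $1/d$ times its Laplacian. Then $\Pj\preceq\Lm\preceq3\Pj$.

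Choose the matchings independently and uniformly. There are at most $4d^3k$ closed walks of length four that are not cycles. The expected number of the others is at most $2d^4$, because a uniform permutation has one fixed point on average. Hence, $\Tr\mathbf G^4\leq12md$ with probability at least $1/2$.

A uniform matching contains $j$ prescribed edges with probability at most $(k-j)!/k!\leq(\mathrm e/k)^j$. Thus, the random graph shares at least $m/2$ edges with a given graph of the family with probability at most $(4\mathrm e/k)^{m/2}$. Greedy selection gives a subfamily $\mathcal F$ with $\log|\mathcal F|\geq cm\log M$, whose distinct members satisfy $\Tr\mathbf G^4\leq12md$ and $\|\mathbf G-\mathbf G'\|_F^2\geq2m$.

H\"older's inequality gives $\|\mathbf X\|_*\geq\|\mathbf X\|_F^3/(\Tr\mathbf X^4)^{1/2}$ for symmetric $\mathbf X\neq\mathbf0$. Since $\Lm-\Lm'=(\mathbf G'-\mathbf G)/d$, we obtain
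\[
\|\Lm-\Lm'\|_*\geq c\,m/d^{3/2}\geq cM/\sqrt d .
\]
The Kullback--Leibler divergence between the corresponding data distributions is
\[
\frac{N\|\Lm-\Lm'\|_F^2}{2\sigma^2}\leq\frac{2Nm}{d^2\sigma^2}\leq\frac{2m\log M}{C_1^2}\leq\frac14\log|\mathcal F| .
\]
By Fano's inequality, for some member of $\mathcal F$ the estimator has $\|\De\|_*\geq cM/\sqrt d$ with probability at least $1/2$. Finally, $M\cE=\|\De\|_{2,1}\geq\|\De\|_*$ and $\|\Lm^{\dagger/2}\De\Lm^{\dagger/2}\|_*\geq\|\De\|_*/3$.
\end{proof}

In this family, $\kappa$, $\tau$, and, with high probability, $\rho$ are of order one. Write $\mathrm{SNR}=\rho^2/\sigma^2$. The first term of \eqref{eq:general} dominates when $\log M/N\lesssim\mathrm{SNR}\lesssim N/\log M$. In this range, and for $N\cdot\mathrm{SNR}\lesssim M$, the CMLE is minimax optimal up to a constant factor.

\section{Discussion and Further Applications}
\label{sec:disc}
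In this section, we discuss the role of sparsity (Subsection~\ref{sub:sparsity}), incomplete and mismatched data (Subsection~\ref{sub:missing}), and the scope of the results (Subsection~\ref{sub:scope}).

\subsection{Sparsity as a Consequence of the Sign Constraints}
\label{sub:sparsity}
Property P.5 is usually imposed as prior knowledge. The following theorem shows that, for the purpose of approximating the injections, it follows from P.1--P.3. The proof projects a randomly perturbed point onto a convex set, a device that is also used in discrepancy theory \cite{Roth}.

\begin{theorem}[Injection-Preserving Sparsification]
\label{thm:sparsify}
For every $\Lm\in\cL$, $\Th\in\R^{M\times N}$, and $\varepsilon\in(0,1]$, there is an $\A\in\cL$ that uses at most $CM\log M/\varepsilon^2$ of the edges of $\Lm$, and no other edges, such that
\[
\|(\A-\Lm)\Th\|_F\leq\varepsilon\|\Lm\Th\|_F .
\]
\end{theorem}
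\begin{proof}
We may assume $\|\Lm\Th\|_F=1$. Let $\mathbf Z$ be the projection of $\Lm\Th+\sigma\bm\Xi$ on the cone generated by the matrices $\bv_e\bv_e^T\Th$ with $w_e>0$, where $\bm\Xi$ is standard Gaussian. Let $k$ be the dimension of the smallest face that contains $\mathbf Z$. By Carath\'eodory's theorem, $\mathbf Z=\A\Th$ for an $\A$ with at most $k$ of these edges.

Stein's identity for projections on polyhedral cones \cite{MW} states that $X\triangleq\sigma\E\langle\bm\Xi,\mathbf Z\rangle=\sigma^2\E k$. As in \eqref{eq:proj}, $\E\|\mathbf Z-\Lm\Th\|_F^2\leq X$. Let $u=4\sigma\sqrt{M\log(2M^2)}$. Theorem~\ref{thm:max} and the Cauchy--Schwarz inequality give $X\leq u(1+\sqrt X)$, and so $X\leq2u+u^2$. Choose $\sigma$ such that $u=\varepsilon^2/16$. Then $X\leq3\varepsilon^2/16$ and $\E k\leq CM\log M/\varepsilon^2$. By Markov's inequality, some realization has both $\|\mathbf Z-\Lm\Th\|_F\leq\varepsilon$ and $k\leq2\E k$.
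\end{proof}

The factor $\log M$ is necessary. Let $\Lm$ be the Laplacian of the hypercube, and let the rows of $\Th$ be its vertices. The matrices $\bv_e\bv_e^T\Th$ are then orthogonal and have equal norms, so a fraction $1-\varepsilon^2$ of the $\frac M2\log_2M$ edges must be kept.

The guarantee of a spectral sparsifier \cite{BSS} does not imply Theorem~\ref{thm:sparsify}. On a unit-weight path with $\theta_i=i$, multiplying the weights alternately by $1\pm\varepsilon$ changes $\Lm\tv$ by a relative amount of order $\varepsilon\sqrt M$.

\subsection{Missing Measurements and Model Mismatch}
\label{sub:missing}
Theorem~\ref{thm:uniform} does not assume that the outputs are generated by a Laplacian matrix. It therefore covers nonlinear power flow, noisy voltages, and unmonitored buses, provided that the target is the best Laplacian predictor. Define $\mathcal R(\A)=\Ef\|\A\tv-\yv\|_1$, and consider the convex program
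\begin{equation}
\label{eq:lad}
\tilde\Lm\in\arg\min_{\A\in\cL}\ \Ef_N\|\Sm(\A\tv-\yv)\|_1+\frac{\lambda}{\sqrt N}\|\A\Th\|_{2,1}.
\end{equation}

\begin{corollary}[Estimation Without a Model]
Assume \eqref{eq:kappa}. Suppose that $\Sm$ is independent of $(\tv,\yv)$ and that each output is available with probability $\pi>0$. With probability at least $1-\delta$, for all $\A\in\cL$,
\[
\Big(1-\frac{\kappa\lambda}{\pi}\Big)\mathcal R(\tilde\Lm)\leq\mathcal R(\A)+\frac{3\kappa\lambda}{\pi}\big(\cN(\A\tv)+\cN(\yv)\big).
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:uniform} with $\A'=\mathbf0$ to $\tilde\Lm$, use the optimality in \eqref{eq:lad}, and apply \eqref{eq:uniform} to $\A$. This gives
\[
\pi\mathcal R(\tilde\Lm)\leq\pi\mathcal R(\A)+2\lambda\big(\cN(\A\tv)+\cN(\yv)\big)+\lambda\sum_i\big(\Ef[\tilde\Lm\tv]_i^2\big)^{1/2}.
\]
By \eqref{eq:kappa}, the last sum is at most $\kappa(\mathcal R(\tilde\Lm)+\cN(\yv))$.
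\end{proof}

The corollary also applies to graph filter identification from input--output pairs. If a filter $\Hm$ is symmetric and nonnegative with unit row sums, as heat kernels and consensus filters are, then $\mathbf I-\Hm\in\cL$. Taking $\yv$ to be the input minus the output gives a bound that does not depend on the filter order.

\subsection{Scope of the Results}
\label{sub:scope}
Our errors are sums over buses, edges, or eigenvalues. They do not assert the exact recovery of every line from $O(\log M)$ snapshots, and so they are consistent with \cite{Rin}. The snapshots are assumed to be independent, except in Theorems~\ref{thm:max} and~\ref{thm:sparsify}, which hold for any design. Theorem~\ref{thm:lower} does not cover the noiseless case. We also do not know whether the second logarithm and the factor $1+\tau/\sigma$ in \eqref{eq:oracle} are necessary.

\section{Conclusion}
\label{sec:conc}
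In this paper, we have quantified the information carried by the inequality constraints of a Laplacian matrix. An optimal transport partition reduces these constraints to one additive inequality over the nodes. It yields a uniform error bound of order $\sqrt{\log M/N}$ for every snapshot distribution with finite second moments. For the DC model, we showed that the CMLE without a sparsity term is minimax optimal over general networks in the stated range, and that it attains the oracle CRB up to logarithmic factors on sparse networks with comparable lines. Both results hold with far fewer snapshots than are needed for a nonsingular FIM.

Directions for future work include temporally dependent snapshots, guarantees for each individual line, and complex-valued admittance matrices, for which cancellations between the real and imaginary parts prevent a direct use of Lemma~\ref{lem:cells}.

\end{document}
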